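# Attaining and Exceeding the Gilbert–Varshamov Bound for $L_1$ Codes in the Simplex with Polynomial-Time Decoding of One-Sided Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal, Dao, Kovačević and Kiah evaluated the Gilbert–Varshamov bound, with the Marcus–Roth improvement, for $L_1$ codes in the discrete simplex. We show that, at every relative distance, every rate below this bound is achieved by a randomized construction with polynomial-time encoding and decoding. The decoder corrects worst-case errors of one type chosen in advance, either insertions or deletions. The guarantee holds for all but an exponentially small fraction of messages, or for every message with exponentially small failure probability if the encoder is randomized. The result covers the binary sticky-insertion channel. We also show that the bound can be exceeded. For $q$-ary tandem duplications of length $\ell$, in a range of small error fractions, we determine the optimal redundancy up to a factor $1+o(1)$ as $q^\ell\to\infty$. Explicit polynomial-time codes attain it, and it is smaller than the Gilbert–Varshamov redundancy by a constant factor.

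## I. Introduction

Several storage and transmission problems reduce to coding in the simplex
$$\Delta_{n,r}=\Big\{\mathbf u\in\mathbb Z_{\ge0}^r:\ \sum_i u_i=n\Big\},\qquad D(\mathbf u,\mathbf v)=\sum_i|u_i-v_i|.$$
We call an error that raises one entry by $1$ an *insertion*, and one that lowers an entry by $1$ a *deletion*. In each of the following models all errors go in the same direction.

- A sticky insertion repeats a symbol of a binary word [2]–[5]. It raises one entry of the vector of run lengths.
- A permutation channel delivers only the multiset of transmitted symbols [6]. The loss of a symbol lowers one entry of the vector of multiplicities.
- A tandem duplication of fixed length, a mutation studied in DNA storage, preserves a certain root word and raises one entry of an associated vector [7], [8].

Goyal, Dao, Kovačević and Kiah [1] studied these models when the number of errors $t$ is proportional to $n$. They computed the generalized Gilbert–Varshamov (GV) bound [9] and its Marcus–Roth improvement [10], called the GV-MR bound. Their codes come from a greedy argument and have no efficient encoder or decoder. Two questions remain: whether these rates can be reached efficiently, and whether they are optimal. We prove the following.

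1. **The bound is reached in polynomial time** for all parameters of the simplex, for insertions and, with a different code, for deletions (Theorem 6). The code is sampled at random. With high probability, all but an exponentially small fraction of messages are decoded correctly under *every* error pattern. A randomized encoder extends this to every message, with exponentially small failure probability.
2. **For sticky insertions the bound is nearly optimal at high noise.** The best rate for $(1-\varepsilon)n$ insertions, and the rate of our codes, both lie between $\varepsilon^3/64$ and $O(\varepsilon^3\ln(1/\varepsilon))$ for small $\varepsilon$ (Proposition 8).
3. **For tandem duplications the bound is not optimal.** Let the alphabet size be $q$ and the duplication length $\ell$. Put $K=q^\ell$ and let the error fraction be $\theta=K^{-1-\eta}$ with fixed $0<\eta<1/3$. As $K\to\infty$, the optimal redundancy per symbol is $(1+\eta+o(1))\theta\ln K$, while GV-MR requires at least $(1+2\eta-o(1))\theta\ln K$ (Theorem 11). The codes, given for infinitely many lengths, are deterministic, run in polynomial time and have no exceptional messages.

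The algebraic constructions in [2]–[5] and [8] have redundancy guarantees of order $t\log n$, which give no positive rate when $t$ is linear in $n$. Kovačević and Tan [8] posed the problem of finding explicit and efficient duplication-correcting codes. Efficient codes for arbitrary insertions and deletions [11] apply to sticky insertions, but they cover only part of the range of error fractions. For binary codes in the Hamming metric, Guruswami and Indyk [12] achieved efficient decoding at the GV bound for low rates. Polynomial-time list decoding of binary codes is known up to the Blokh–Zyablov bound [13]; see [14] for a recent account. We know of no earlier efficient codes that reach the bounds of [1].

Our method attaches hidden labels to the entries of a codeword, so that a word corrupted in one direction imposes *linear* equations on the message. Several ingredients are classical. The ensemble is a concatenation in the spirit of Thommesen [15], with a nonlinear image of a random affine code as in Gallager [16]. The decoder is analyzed as in list decoding from erasures [17], and our chains of subspaces are those of the Rosenbloom–Tsfasman metric [18]. Ericson and Zinoviev [19] used algebraic geometry codes to beat the GV bound for constant-weight codes at large relative distance. Section V adapts their position encoding to small relative distance, and it recovers a function from a corrupted set of points as Juels and Sudan [20] do.

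Section II puts the GV-MR bound in a convenient form. Section III develops the general construction. Section IV applies it to simplex spaces, and Section V treats tandem duplications. Two calculations are deferred to the appendices.

## II. Preliminaries

Logarithms, entropies and rates are in natural units. Fix $\rho>0$ and $0<\delta<2$, and let
$$r=\rho n+O(1),\qquad t=\delta n/2+O(1),\qquad \nu=1/\rho,\qquad \tau=\delta/(2\rho).$$
Thus $\nu$ is the weight per coordinate and $\tau<\nu$ is the number of errors per coordinate. As in [1], $\Delta_\rho$ denotes this family of simplices, and $\alpha$ denotes the highest asymptotic rate, normalized by $n$, at distance $\delta n$.

**Definition 1.** Fix an error type, and let $k=\lceil Rn/\ln2\rceil$. Given deterministic maps $\mathrm{Enc}:\mathbb F_2^k\to\Delta_{n,r}$ and $\mathrm{Dec}$, call a message $\mathbf m$ *good* if

- $D(\mathrm{Enc}(\mathbf m),\mathrm{Enc}(\mathbf m'))>2t$ for all $\mathbf m'\ne\mathbf m$, and
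- $\mathrm{Dec}(\mathbf y)=\mathbf m$ whenever $\mathbf y$ arises from $\mathrm{Enc}(\mathbf m)$ by at most $t$ errors.

A rate $R>0$ is *efficiently achievable* if the following holds for some $c>0$ and all large $n$. One can sample, in polynomial time, polynomial-time maps Enc and Dec such that, with probability at least $1-e^{-cn}$, all but a fraction $e^{-cn}$ of the messages are good.

The good messages then form a code of asymptotic rate $R$ and minimum distance greater than $2t$. The exceptional messages can be spread out by randomizing the encoder.

**Lemma 1.** Let $R$ be efficiently achievable and $0<R'<R$. One can sample in polynomial time a polynomial-time randomized encoder of rate $R'$, and a decoder, that have the following property except with probability $e^{-\Omega(n)}$. For every message, with probability $1-e^{-\Omega(n)}$ over the encoder's coins, all patterns of at most $t$ errors are corrected.

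*Proof.* Write $k=k_1+k_2$ with $k_1=\lceil R'n/\ln 2\rceil$. Sample an $I$-wise independent function $f:\mathbb F_2^{k_2}\to\mathbb F_2^{k_1}$, where $I$ is a constant. To send $\mathbf m$, draw $\mathbf s$ uniformly and transmit $\mathrm{Enc}(\mathbf m+f(\mathbf s),\mathbf s)$.

Let $Y_{\mathbf m}$ be the fraction of $\mathbf s$ for which this pair is not good. Expanding the $I$-th power gives $\mathbb E_f Y_{\mathbf m}^I\le\epsilon^I$, where $\epsilon=e^{-cn}+I2^{-k_2}$. Hence $\Pr[Y_{\mathbf m}>\sqrt\epsilon\,]\le\epsilon^{I/2}$. For large $I$, a union bound over $\mathbf m$ finishes the proof. ∎

### The GV-MR Bound

Define $0<z<a<1$ by
$$\frac\tau\nu=\frac{z}{(1-z^2)\nu+z},\qquad \frac a{1-a}=\nu+\frac z{1-z},\tag{1}$$
and put
$$p=\frac za,\quad b=ap^2,\quad \kappa=\frac{1-p}{1-z},\quad w=\kappa a,\quad \omega=\kappa\sqrt a,\quad \beta=\ln\frac1a,\quad \chi=\ln\frac1b .$$
Direct substitution gives $\kappa z=\kappa+p-1$ and $1-b=(1-z)(\kappa+p)$, as well as
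$$\nu=\frac{\kappa a}{1-a}=\frac{\omega}{2\sinh(\beta/2)},\qquad \tau=\frac{\kappa z}{1-b}=\frac{\omega}{2\sinh(\chi/2)},\tag{2}$$
$$1-\omega^2=\frac{(1-a)(1-b)}{(1-z)^2},\qquad \nu-\tau=\frac{\omega^2(1+z)}{(1-a)(\kappa+p)}.\tag{3}$$

Let $X_*$ be the nonnegative integer random variable with $\Pr[X_*\ge u]=\kappa a^u$ for $u\ge1$. It has mean $\nu$ and is nonzero with probability $w$.

**Proposition 2.** The GV-MR bound of [1] is $R_{\rm MR}(\Delta_\rho,\delta)=\rho R_0$, where
$$R_0=-\ln(1-\omega^2)+\beta\nu-\chi\tau=H(X_*)-w\ln\frac1{1-p}-\ln\frac{1-b}{1-z}-\chi\tau.\tag{4}$$

*Proof.* By [1, Sec. IV-A], whose parameter $\lambda_1^*$ is our $z$, the bound is the exponent of $|\mathcal S|^2/|T|$. Here $\mathcal S$ consists of the vectors in which a fraction $\rho/(1+\rho-z)=1-w$ of the entries are zero, and $T$ is the set of pairs in $\mathcal S$ at distance at most $\delta n$.

Set
$$\lambda=\sqrt b,\qquad \mu(0)=\frac1{1-p},\qquad \mu(u)=a^{u/2}\quad(u\ge1).\tag{5}$$
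This is a tilted form of Leinster's weighting of the line [21]. We have $\Pr[X_*=u]=\mu(u)a^{u/2}/S$ with $S=1/(\kappa(1-a))$. Summing over $v\le u$ and $v>u$ separately gives
$$\sum_v\mu(v)\lambda^{|u-v|}=\Gamma a^{u/2},\qquad \Gamma=\frac1{1-p}+\frac z{1-z}.$$
So $\mu(u)\mu(v)\lambda^{|u-v|}/(\Gamma S)$ is the joint law of two copies $X_*,X_*'$, and $\mathbb E|X_*-X_*'|=2z/(\Gamma(1-z)^2)=2\tau$.

These exponential laws maximize entropy under the constraints that define $\mathcal S$ and $T$. By the method of types, the exponent per coordinate is therefore
$$2H(X_*)-H(X_*,X_*')=\ln(S/\Gamma)+\beta\nu-\chi\tau .$$
By (3), $\Gamma/S=1-\omega^2$. The second form in (4) follows from $H(X_*)=\ln\frac{1-z}{1-a}+w\ln\frac1{1-p}+\beta\nu$. ∎

## III. Linearization of One-Sided Errors

Fix an error type. Write $u\to v$ if errors of this type can turn the entry $u$ into $v$. In this section $X$ is a *bounded* nonnegative integer random variable.

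**Definition 2.** A *labeling* of $X$ consists of subspaces $V_u$ of a finite-dimensional $\mathbb F_2$-space $V$, a random vector $C\in V_X$, a function $\phi$ and a number $\gamma\ge0$. They must satisfy
$$V_u\subseteq V_v\quad\text{and}\quad \dim V_v\le\phi(u)+\gamma|u-v|$$
whenever $u$ is a value of $X$ and $u\to v$. The *linear rate* of the labeling is
$$R_{\rm lin}=H(C)-\big(\mathbb E\phi(X)+\gamma\tau\big)\ln2 .$$

The label $C$ is never transmitted. A receiver who sees $v$ learns the linear condition $C\in V_v$.

**Example 3.** Let $X$ be binary, with insertion errors. Take $V_0=0$ and $V_u=\mathbb F_2^\gamma$ for $u\ge1$, with $\phi(u)=\gamma u$. Let $C$ be a uniform nonzero vector when $X=1$. Then
$$R_{\rm lin}=H(X)+\Pr[X=1]\ln(1-2^{-\gamma})-\gamma\tau\ln2 .$$
For $\gamma=1$ this amounts to erasing every nonzero received entry, which loses a constant in rate even as $\tau\to0$. Longer labels remove that loss, because the labels themselves carry information.

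To control the distance we use a second quantity. For $0<\lambda<1$ and summable positive weights $\mu$, put
$$R_{\rm pair}=2H(X)+2\,\mathbb E\ln\mu(X)-\ln\sum_{u,v}\mu(u)\mu(v)\lambda^{|u-v|}+2\tau\ln\lambda .$$

**Lemma 3.** Fix a labeling and $\varepsilon>0$. For all large $B$ there are a type class $\mathcal T\subset\mathbb Z_{\ge0}^B$, whose type tends to the law of $X$, a map $\Phi:\mathbb F_2^m\to\mathcal T$, and subspaces $U_{\mathbf y}\subseteq\mathbb F_2^m$, with the following properties.

(a) If $\mathbf y$ arises from $\Phi(\mathbf s)$ by errors, then $\mathbf s\in U_{\mathbf y}$.

(b) If $\mathbf y$ arises from a word of $\mathcal T$ by $j$ errors, then
$$\operatorname{codim}U_{\mathbf y}\ge B(R_{\rm lin}-\varepsilon)/\ln 2+\gamma(\tau B-j).$$

(c) For independent uniform $\mathbf s,\mathbf s'$,
$$\mathbb E\,\lambda^{D(\Phi(\mathbf s),\Phi(\mathbf s'))-2\tau B}\le e^{-B(R_{\rm pair}-\varepsilon)}.$$

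We only need, and assume here, the case $R_{\rm lin}>0$.

*Proof.* Let $\Omega$ be a joint type class of pairs $(\mathbf x,\mathbf c)$ of length $B$, whose type has the same support as $(X,C)$ and tends to its law. Let $\mathcal T$ and $\mathcal T'$ be the two projections of $\Omega$. The uniform law on $\Omega$ has uniform marginals. Put
$$m_1=\lfloor\log_2|\mathcal T'|\rfloor-3=BH(C)/\ln2+o(B).$$

*Hashing the labels.* We use the collision argument of the leftover hash lemma. For a linear map $\Lambda:V^B\to\mathbb F_2^{m_1}$, let $\Omega_s=\{(\mathbf x,\mathbf c)\in\Omega:\Lambda\mathbf c=s\}$. If $\Lambda$ is uniformly random, then
$$\mathbb E\sum_s\big(|\Omega_s|/|\Omega|\big)^2\le2^{-m_1}+1/|\mathcal T'|.$$
Fix $\Lambda$ for which the sum obeys this bound. For uniform $s$, the variable $2^{m_1}|\Omega_s|/|\Omega|$ has mean $1$ and variance at most $1/8$. By Chebyshev's inequality, the set
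$$\mathcal G=\{s:|\Omega_s|\ge2^{-m_1-1}|\Omega|\}$$
contains at least half of $\mathbb F_2^{m_1}$.

*Covering the remaining values.* Suppose that $Z$ is a subspace and $\mathcal G+Z$ misses a fraction $f$ of the space. Adding a random vector to $Z$ reduces this fraction to $f^2$ on average. Iterating, we obtain a subspace with $|Z|\le2m_1$ and $\mathcal G+Z=\mathbb F_2^{m_1}$. For each $s$ choose $\hat s\in\mathcal G\cap(s+Z)$.

*The inner map.* Take $m=m_1+m_2$ with $2^{m_2}\ge|\Omega|$. For each $s$, map $\{s\}\times\mathbb F_2^{m_2}$ onto $\Omega_{\hat s}$ as evenly as possible. Let $\Phi$ be the $\mathbf x$-component of this map, and define
$$U_{\mathbf y}=\big(\Lambda(V_{y_1}\times\dots\times V_{y_B})+Z\big)\times\mathbb F_2^{m_2}.$$
Since $c_i\in V_{x_i}\subseteq V_{y_i}$ and $s\in\Lambda\mathbf c+Z$, property (a) holds. Property (b) follows from
$$\operatorname{codim}U_{\mathbf y}\ge m_1-\log_2(2m_1)-\sum_i\phi(x_i)-\gamma j .$$

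For a uniform input, each element of $\Omega$ is produced with probability at most
$$|Z|2^{-m_1}\cdot\frac{2}{2^{-m_1-1}|\Omega|}\le\frac{8m_1}{|\Omega|}.$$
So each word of $\mathcal T$ has probability at most $8m_1/|\mathcal T|$. The product $\prod_i\mu(x_i)$ takes a single value $\mu_{\mathcal T}$ on $\mathcal T$. Therefore
$$\mathbb E\,\lambda^{D(\Phi(\mathbf s),\Phi(\mathbf s'))}\le\Big(\frac{8m_1}{|\mathcal T|\mu_{\mathcal T}}\Big)^2\Big(\sum_{u,v}\mu(u)\mu(v)\lambda^{|u-v|}\Big)^B .$$
As $\ln(|\mathcal T|\mu_{\mathcal T})=B(H(X)+\mathbb E\ln\mu(X))+o(B)$, this gives (c). ∎

**Theorem 4.** If $\mathbb EX<\nu$, then every positive rate $R<\rho\min\{R_{\rm lin},R_{\rm pair}\}$ is efficiently achievable. Sampling and encoding take time $O(n^2)$, and decoding takes time $O(n^3)$.

*Proof.* Choose $\varepsilon>0$ such that $k\ln2\le r(\min\{R_{\rm lin},R_{\rm pair}\}-3\varepsilon)$ for large $n$. Fix $B$ so large that Lemma 3 holds and the words of $\mathcal T$ have weight less than $\nu B$. The inner map is then a finite table, independent of $n$. Let $N=\lfloor(r-1)/B\rfloor$.

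*Encoding.* Sample a uniform matrix $G\in\mathbb F_2^{Nm\times k}$ and a uniform vector $\mathbf g\in\mathbb F_2^{Nm}$. Cut $G\mathbf m+\mathbf g$ into $N$ blocks and apply $\Phi$ to each. Fill the remaining $r-NB\ge1$ coordinates with a fixed vector that brings the weight to $n$.

*Distance.* For $\mathbf m\ne\mathbf m'$, the vectors $G\mathbf m+\mathbf g$ and $G\mathbf m'+\mathbf g$ are independent and uniform. Since $t=\tau NB+O(1)$, Markov's inequality and (c) give
$$\Pr\big[D(\mathrm{Enc}(\mathbf m),\mathrm{Enc}(\mathbf m'))\le2t\big]\le e^{-r(R_{\rm pair}-\varepsilon)+O(1)}\le2^{-k}e^{-\varepsilon r}.$$
Hence, except with probability $e^{-\varepsilon r/2}$, at most a fraction $e^{-\varepsilon r/2}$ of the messages violate the distance condition in Definition 1.

*Decoding.* Given $\mathbf y$, let $U(\mathbf y)$ be the product of the subspaces of its $N$ blocks. By (a), the transmitted message solves the linear system
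$$G\mathbf m+\mathbf g\in U(\mathbf y).\tag{6}$$
Consider any $\mathbf y$ that arises by at most $t$ errors from a padded word of $\mathcal T^N$. The bound in (b) is affine in $j$, so it does not matter how the errors are shared among the blocks. Summing it gives
$$\operatorname{codim}U(\mathbf y)\ge k+\varepsilon r/\ln2 .$$
The probability that $G$ maps some $L$ linearly independent vectors into $U(\mathbf y)$ is thus at most $2^{L(k-\operatorname{codim}U(\mathbf y))}\le e^{-L\varepsilon r}$. There are at most $2^{n+t+r}$ such words $\mathbf y$. So for a large constant $L$, except with probability $e^{-r}$, the system (6) has fewer than $2^L$ solutions for all of them simultaneously.

The decoder solves (6) by Gaussian elimination and stops if there are too many solutions. Otherwise it re-encodes each solution and returns one whose codeword is within distance $t$ of $\mathbf y$. If the transmitted message satisfies the distance condition, it is the only such solution. ∎

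## IV. Attaining the GV-MR Bound in Simplex Spaces

### A. The Standard Simplex

It remains to find labelings whose linear rate is at least $R_0$. This takes some care, because dimensions are integers while the parameters in (1) are real.

**Lemma 5.** For every $\rho>0$, every $0<\delta<2$ and either error type, the variables $\min(X_*,M)$ have labelings with $\lim_{M\to\infty}R_{\rm lin}\ge R_0$.

*Proof.* Appendix A treats insertions and Appendix B treats deletions. ∎

**Theorem 6.** For every $\rho>0$ and $0<\delta<2$, every positive rate below $R_{\rm MR}(\Delta_\rho,\delta)$ is efficiently achievable for insertions. The same holds for deletions. Encoding takes time $O(n^2)$ and decoding takes time $O(n^3)$.

*Proof.* Apply Theorem 4 to $X=\min(X_*,M)$, whose mean is less than $\nu$. Use the labeling from Lemma 5 and the weights (5). As $M\to\infty$,
$$R_{\rm pair}\to2H(X_*)-H(X_*,X_*')=R_0 .$$
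The claim follows from Proposition 2. ∎

### B. The Positive Simplex

A binary word of length $n$ that begins with $0$ and has $r$ runs is determined by its run lengths. These form a vector in the positive simplex $\Delta^+_{n,r}=(1,\dots,1)+\Delta_{n-r,r}$. The GV-MR bound of [1] for the sticky-insertion channel is accordingly
$$R_{\rm MR}(\Delta^+,\delta)=\sup_{0<\rho<1-\delta/2}(1-\rho)\,R_{\rm MR}\Big(\Delta_{\rho/(1-\rho)},\frac\delta{1-\rho}\Big).$$
Theorem 6 immediately gives the following.

**Corollary 7.** For $0<\delta<2$, every positive rate below $R_{\rm MR}(\Delta^+,\delta)$ is efficiently achievable by binary codes of length $n$ against $\delta n/2$ sticky insertions.

For example, rates of $0.61$, $0.38$ and $0.19$ bits per symbol are efficiently achievable against $0.044n$, $0.097n$ and $0.18n$ insertions. No positive rate is possible for $\delta\ge2$, since $\Delta^+_{n,r}$ has diameter less than $2n$. Near this threshold our codes are optimal up to a logarithmic factor.

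**Proposition 8.** For $0<\varepsilon\le1/5$,
$$\frac{\varepsilon^3}{64}\le R_{\rm MR}(\Delta^+,2-2\varepsilon)\le\alpha(\Delta^+,2-2\varepsilon)=O\Big(\varepsilon^3\ln\frac1\varepsilon\Big).$$

*Proof.* For the lower bound, use $\varepsilon n/2$ runs. In the corresponding standard simplex, $1-\tau/\nu\ge\varepsilon/2$ and $a\ge\nu/(1+\nu)\ge1/2$. By (2) and (3),
$$1-\frac\tau\nu=\frac{\kappa(1+z)}{\kappa+p}\le2\kappa,$$
so $\kappa\ge\varepsilon/4$. Since $x/\sinh x$ decreases, (2) gives $\beta\nu\ge\chi\tau$. Thus $R_0\ge\omega^2\ge\varepsilon^2/32$, and the rate is at least $\varepsilon^3/64$.

For the upper bound, it suffices to consider a code in $\Delta_{n-r,r}$ with at least two words. Distinct codewords have overlap
$$\sum_i\min(u_i,v_i)=n-r-D(\mathbf u,\mathbf v)/2<\varepsilon n,$$
and nonnegativity of the overlap forces $r\le\varepsilon n+1$. Put $h=n/(8\varepsilon r)$.

Suppose that $M$ codewords satisfy $\sum_i\min(u_i,h)\ge n/2$. For each of them choose a subset of $\{(i,x):0\le x<\min(u_i,h)\}$ of measure $n/2$. These subsets lie in a space of measure $rh$, so the Cauchy–Schwarz inequality gives
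$$2\varepsilon nM^2=\frac{(Mn/2)^2}{rh}\le\frac{Mn}2+\varepsilon nM^2 .$$
Hence $M\le1/(2\varepsilon)$.

Every other codeword has $\sum_i\lfloor u_i/h\rfloor\ge(n/2-r)/h\ge8\varepsilon^2r$. It therefore dominates $h\mathbf e$ for some nonnegative integer vector $\mathbf e$ of weight $j=\lceil8\varepsilon^2r\rceil$. Two codewords cannot share $\mathbf e$, because $hj\ge\varepsilon n$. So there are at most $\binom{r+j}{j}$ of them, which gives the bound. ∎

## V. Exceeding the GV-MR Bound for Tandem Duplications

A tandem duplication of length $\ell$ inserts a copy of $\ell$ consecutive symbols next to the original. Over $\mathbb Z_q$, taking differences at lag $\ell$ turns it into the insertion of a block $0^\ell$ [7]. A prefix of $\ell$ symbols is left unchanged, and we ignore it since it does not affect rates.

Removing blocks $0^\ell$ from a word for as long as possible leaves its *root*. If the root has $r-1$ nonzero symbols, they delimit $r$ *gaps*. Let $u_i$ be the number of blocks removed from gap $i$. The words of length $n$ with a given root form a simplex $\Delta_{W,r}$. A duplication preserves the root and raises one $u_i$.

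Let $\alpha_{\rm dup}(\theta)$ be the highest asymptotic rate of codes correcting $t=\lfloor\theta n\rfloor$ duplications, defined as a limit superior as in [1]. Let $R^{\rm dup}_{\rm MR}(\theta)$ be the rate obtained by summing the GV-MR estimates $e^{rR_0}$ over all roots, counting $1$ when $W\le t$.

Throughout this section,
$$K=q^\ell,\qquad\pi=1-1/q,\qquad\theta=K^{-1-\eta},\qquad 0<\eta<1/3\ \text{ fixed}.$$
We first let $n\to\infty$ and then $K\to\infty$. Note that $\ell\le\log_2K$.

### A. Construction

We use the following facts about algebraic geometry codes. Let $Q\ge16$ be a power of $4$. For infinitely many $N$, the Garcia–Stichtenoth tower [22] gives a curve of genus $g\le N/(\sqrt Q-1)$ and one-point codes $\mathcal A_j\subseteq\mathbb F_Q^N$, $0\le j<N$, of dimension at least $j+1-g$. Their generator matrices can be computed in polynomial time [23]. Given any $N'$ coordinates of a word of $\mathcal A_j$, of which $e$ are wrong, the basic decoding algorithm [24] recovers the word in polynomial time if $2e<N'-j-g$.

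**Lemma 9.** For large $K$ and infinitely many $n$, there are codes correcting $\lfloor\theta n\rfloor$ duplications with rate at least $\ln q-(1+\eta+o(1))\theta\ln K$. They are constructed, encoded and decoded in deterministic time polynomial in $n$.

*Proof.* Let $Q$ be the power of $4$ in $[1/\theta,4/\theta)$, and fix $\mathcal P\subset\mathbb F_Q$ of size $m=\lceil\theta K^2\rceil$. For $N$ and $g$ as above, put
$$W=\lfloor mN/K\rfloor,\qquad n'=\lceil mN/\pi\rceil,\qquad n=n'+\ell W,\qquad j=W-t-g-1 .$$
Since $\eta<1/3$,
$$g\le\frac{2n}{m\sqrt Q}\le2\theta n\,K^{(3\eta-1)/2}=o(\theta n).\tag{7}$$
Also $t=o(W)$ and $W<N$, so $0\le j<N$.

*Encoding.* Let $\mathcal R$ be the set of roots of length $n'$ with at least $mN$ nonzero symbols. Group the first $mN$ gaps of such a root into $N$ cells, and index the gaps of each cell by $\mathcal P$.

The first part of the message selects a vector $\mathbf c\in\mathbb F_Q^N$ with exactly $W$ entries in $\mathcal P$. The second part, together with the syndrome of $\mathbf c$ with respect to $\mathcal A_j$, selects a root in $\mathcal R$ injectively. For each $i$ with $c_i\in\mathcal P$, insert $0^\ell$ into gap $c_i$ of cell $i$. Leave the other cells empty. Both selections, and their inverses, are computed by enumerative coding with dynamic programming.

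*Decoding.* The root is received intact and reveals the syndrome, hence the coset $\mathbf c+\mathcal A_j$. Read a value from each cell that contains exactly one block. Suppose that $t_1$ occupied cells were hit by errors and $t_2$ empty cells received exactly one block. We then have $N'=W-t_1+t_2$ values, of which $t_2$ are wrong. As $t_1+t_2\le t$, we get $2t_2<N'-j-g$. So all of $\mathbf c$ is recovered, including its entries outside $\mathcal P$.

*Counting roots.* Let $f_i$ be the probability that a uniform word of length $i$ avoids $0^\ell$. For $i>\ell$ we have $f_i=f_{i-1}-(\pi/K)f_{i-\ell-1}$. For large $K$, induction gives $f_i\ge(1-2/K)f_{i-1}$ for all $i$. Substituting this back yields
$$f_i\ge\big(1-\pi/K-O(\ell/K^2)\big)f_{i-1}\qquad(i>\ell).$$
Avoiding $0^\ell$ and having at least $mN$ nonzero symbols are both increasing events in the set of nonzero positions. The second has probability at least $1/2-o(1)$. By Harris's inequality,
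$$\ln|\mathcal R|\ge n'\ln q-W-O(\theta n).$$

*Rate.* There are at most $Q^{N-W+t+2g}$ syndromes, which is fewer than $|\mathcal R|$. The logarithm of the number of messages is therefore at least
$$\ln|\mathcal R|+\ln\Big[\binom NWm^W\Big]+N\ln\Big(1-\frac mQ\Big)-(t+2g)\ln Q-1 .$$
Use $\binom NW\ge(N-W)^W/W!$, together with $W/N\le2\theta K$ and $W\le n/K$. This shows that the second term is at least $W\ln K+W-O(\theta n)$. The third term is $-O(\theta n)$. Since $n'\ln q+W\ln K=n\ln q$ and $\ln Q=(1+\eta)\ln K+O(1)$, the claim follows from (7). ∎

### B. Optimality and Comparison with the GV-MR Bound

**Lemma 10.** We have
$$\alpha_{\rm dup}(\theta)\le\ln q-(1+\eta-o(1))\theta\ln K,\qquad R^{\rm dup}_{\rm MR}(\theta)\le\ln q-(1+2\eta-o(1))\theta\ln K .$$

*Proof.* Put $s_0=\lfloor n/(5K(\ell+1))\rfloor=nK^{-1-o(1)}$. Call a word *atypical* if its vector $\mathbf u$ has fewer than $s_0$ nonzero entries, or if the word has fewer than $n/4$ nonzero symbols.

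Cut a uniform word into segments of length $\ell+1$. Each segment consists of a nonzero symbol followed by $0^\ell$ with probability at least $1/(2K)$, independently of the others. By Chernoff's bound, the fraction of atypical words is at most $e^{-s_0/4}+e^{-n/8}$. Since $\theta n\ln K=o(s_0)$, these words are negligible in both bounds.

For the first bound we use the packing argument of [2], [8]. Deleting $t$ blocks from a typical codeword produces at least $\binom{s_0}t$ different words. Different codewords produce different words, because $\mathbf u-\mathbf e=\mathbf u'-\mathbf e'$ implies $\mathbf u+\mathbf e'=\mathbf u'+\mathbf e$. So the number of typical codewords is at most
$$q^{n-\ell t}\Big/\binom{s_0}t\le q^n\Big(\frac t{Ks_0}\Big)^t=q^nK^{-(1+\eta-o(1))t}.$$

For the second bound, the geometric law maximizes entropy for a given mean, so $e^{rH(X_*)}\le n^{O(1)}|\Delta_{W,r}|$. By (4), the GV-MR estimate for each simplex satisfies
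$$e^{rR_0}\le n^{O(1)}|\Delta_{W,r}|\,b^{\,t}.$$
Simplices with $W<s_0$ or $r<n/4$ contain only atypical words. In the others, $\tau=t/r\le4\theta$, $\nu=W/r\ge K^{-1-o(1)}$ and $\tau\le\nu/2$. Then (1) gives $z\le2\tau$ and $a\ge\nu/(1+\nu)$, so
$$b=z^2/a\le4\tau^2(1+1/\nu)\le K^{-1-2\eta+o(1)} .$$
The simplices partition the $q^n$ words, and summing over them completes the proof. ∎

Lemmas 9 and 10 together give the following.

**Theorem 11.** Fix $0<\eta<1/3$, and let $K=q^\ell\to\infty$ with $\theta=K^{-1-\eta}$. Then
$$\ln q-\alpha_{\rm dup}(\theta)=(1+o(1))\,\theta\ln\frac1\theta .$$
This redundancy is attained, for infinitely many lengths, by codes with deterministic polynomial-time construction, encoding and decoding. The redundancy of the GV-MR bound is larger by a factor of at least $\frac{1+2\eta}{1+\eta}-o(1)$.

In particular, over any fixed alphabet, including the binary and DNA alphabets, these codes exceed the GV-MR rate for all sufficiently large $\ell$.

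## VI. Conclusion

For one-sided errors in the simplex, the GV-MR bound can be approached at every distance with a decoder based on Gaussian elimination. For long tandem duplications, in a range of small error fractions, explicit codes do better and have asymptotically optimal redundancy.

Several questions remain open. The codes of Theorem 6 have enough distance to correct a mixture of insertions and deletions, but our decoder does not handle mixtures. We also do not know how to remove the exceptional messages without randomizing the encoder. We have not treated the hypercube or the inverted simplex of [1], and the exact rate for binary sticky insertions is still unknown.

## Appendix A: Proof of Lemma 5 for Insertions

In both appendices, $F_j$ is the span of the first $j$ unit vectors over $\mathbb F_2$. We describe the labelings for $X=X_*$ itself. To label $\min(X_*,M)$, set $V_u=V_M$ for $u>M$ in the insertion case, and truncate the auxiliary variable $J$ at $\lfloor M/h\rfloor$ (Appendix A) or $\lceil\gamma M\rceil$ (Appendix B). All the variables have geometric tails, so the linear rates converge to the values computed below.

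**Case 1: $b\le1/2$.** There is a power of two $Q=2^\gamma$ with $1/p\le Q\le1/b$. Indeed, $Q=2$ works if $p\ge1/2$, and otherwise $1/b>2/p$.

Let $V_u=F_{\gamma u}$ and $\phi(u)=\gamma u$. Let $C$ be uniform on $V_X\setminus V_{X-1}$, with $C=0$ when $X=0$. Then, by (4) and $b<z$,
$$R_{\rm lin}=H(X)+w\ln(1-1/Q)-\tau\ln Q\ge H(X)+w\ln(1-p)-\chi\tau\ge R_0 .$$

**Case 2: $b>1/2$.** Now $\chi<\ln2$. Put
$$h=\lfloor1/\chi\rfloor,\qquad\xi=\frac1{h\chi}\in[1,2),\qquad s=\beta h,\qquad A=e^{-s},\qquad v=\frac{1-\omega}{1+\omega}.$$
We have
$$\omega=\frac{\sinh((\chi-\beta)/4)}{\sinh((\chi+\beta)/4)}\le\frac{\chi-\beta}{\chi+\beta}.$$
This gives $\beta/\chi\le v$, and so $s\le v/\xi<1$.

Let $V_u=F_{\lfloor u/h\rfloor}$, $\phi(u)=u/h$ and $\gamma=1/h$. For $j\ge1$ we have $\Pr[\lfloor X/h\rfloor\ge j]=\kappa A^j\ge\omega A^j$. So there is an integer variable $0\le J\le\lfloor X/h\rfloor$ with $\Pr[J\ge j]=\omega A^j$ for $j\ge1$. Let $C$ be uniform on $F_J\setminus F_{J-1}$, with $C=0$ when $J=0$. Then
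$$H(C)=-(1-\omega A)\ln(1-\omega A)-\omega A\ln\big(2\omega(1-A)\big)+(s+\ln2)\frac\omega{e^s-1}.$$

From $1-A\le v/\xi$ we get
$$1-\omega A\le1-\omega^2,\qquad 2\omega(1-A)\le(1-\omega^2)\frac{1-v^2}{2\xi}.$$
Since also $1/(e^s-1)\ge1/s-1/2$,
$$H(C)\ge-\ln(1-\omega^2)+\omega\Big[A\big(\ln(2\xi)+v^2\big)+(s+\ln2)\Big(\frac1s-\frac12\Big)\Big].$$

By (2), $(\nu+\tau)/h\le\omega(1/s+\xi)$ and $\beta\nu\le\omega$. Also $\chi\tau\ge0.98\,\omega$, because $\chi<\ln 2$. Combining these with (4) and $v^2\ge\xi^2s^2\ge(2\xi-1)s^2$, we obtain
$$\frac{R_{\rm lin}-R_0}\omega\ge e^{-s}\big(\ln(2\xi)+(2\xi-1)s^2\big)+0.63-\frac s2-\xi\ln2 .$$
The right side is concave in $\xi$, so it suffices to show that it is nonnegative at $\xi=1$ and $\xi=2$. For $0\le s\le1$ we have $e^s\le1+s+0.72s^2$, and the two cases follow from
$$(0.07+s/2)e^s\le0.07+0.57s+0.92s^2\le0.69+s^2,$$
$$(0.76+s/2)e^s\le0.76+1.26s+1.41s^2\le1.38+3s^2 .\qquad∎$$

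## Appendix B: Proof of Lemma 5 for Deletions

We take $V=F_d$, where $d$ is large compared with the truncation level $M$. The dimension $d$ cancels from $R_{\rm lin}$.

**Case 1: $p\le2/3$.** Let $Q_0=(1-b)/(z-b)>1$, and let $Q=2^\gamma$ be the power of two in $[Q_0,2Q_0)$. Take $V_u=F_{d-\gamma u}$ and $\phi(u)=d-\gamma u$, and let $C$ be uniform on $V_X\setminus V_{X+1}$. Then
$$R_{\rm lin}=H(X)+\ln(1-1/Q)-\tau\ln Q,\qquad 1-\frac1Q\ge\frac{1-z}{1-b}.$$
Put $y=\tau/w=p/(1-b)$. By (4) and the inequality $y\ln(c/y)\le c/e$,
$$\frac{R_{\rm lin}-R_0}w\ge\ln\frac1{1-p}-y\ln\frac{2p^2}{(1-p)y}\ge\frac1{1-p}\Big[(1-p)\ln\frac1{1-p}-\frac{2p^2}e\Big].$$
The bracket is concave in $p$, vanishes at $0$ and is positive at $2/3$. It is therefore nonnegative.

**Case 2: $p>2/3$.** Put $A=\max\{\kappa,1/2\}$, $s=\ln(1/A)\le\ln2$ and $\gamma=\beta/s$. Take $V_u=F_{d-\lceil\gamma u\rceil}$ and $\phi(u)=d-\gamma u$. For $j\ge1$,
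$$\Pr[\lceil\gamma X\rceil\ge j]\le\kappa a^{(j-1)/\gamma}=\kappa A^{j-1}\le A^j .$$
So there is an integer variable $J\ge\lceil\gamma X\rceil$ with $\Pr[J\ge j]=A^j$. Let $C$ be uniform on $F_{d-J}\setminus F_{d-J-1}$. Writing $\mathbb H$ for the binary entropy function, we get
$$R_{\rm lin}=\frac{\mathbb H(A)-\ln2}{1-A}+\frac{\ln2}s\,\beta(\nu-\tau),$$
while (4) reads
$$R_0=-\ln(1-\omega^2)+\beta(\nu-\tau)-2\tau\ln\frac1p .$$

Let $T=2\omega^2/(1+\kappa)$. We use $\ln(1/x)\ge2(1-x)/(1+x)$ for $0<x<1$. By (3) and the identity $(1+z)(1+\kappa)-(1+a)(\kappa+p)=\kappa(1-a)$,
$$\beta(\nu-\tau)\ge\frac{2\omega^2(1+z)}{(1+a)(\kappa+p)}\ge T .$$
Since $\tau=\omega^2p/((1-p)(\kappa+p))$, we also have
$$2\tau\ln\frac1p\ge\frac{4\omega^2p}{(1+p)(\kappa+p)}\ge\frac{4p}{(1+p)^2}\,T\ge0.96\,T .$$
Hence
$$R_{\rm lin}-R_0\ge\frac{\mathbb H(A)-\ln2}{1-A}+\Big(\frac{\ln2}s-0.04\Big)T+\ln(1-\omega^2).\tag{8}$$

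If $\kappa\le1/2$, then $A=1/2$ and $\omega^2\le1/4$. The right side of (8) is at least $1.28\,\omega^2+\ln(1-\omega^2)$, which is nonnegative.

Suppose that $\kappa>1/2$, so that $A=\kappa$. The function $1/(1-e^{-s})-1/s$ is increasing, and $s\le\ln 2$. Therefore
$$\frac{\ln2}s-0.04\ge\frac{\ln2}{1-\kappa}-0.43 .$$
With $y=1/p\in(1,3/2)$, we have
$$1-\omega^2=(1-\kappa)(1+y\kappa),\qquad T=2y\kappa-\frac{2(2y-1)\kappa}{1+\kappa},\qquad\frac{1-T}{1-\kappa}=1+\frac{(2y-1)\kappa}{1+\kappa}.$$
So the right side of (8) is at least
$$\Psi(\kappa,y)=\frac{\kappa\ln(1/\kappa)}{1-\kappa}+\ln\frac{1+y\kappa}2-0.86\,y\kappa+(0.86-\ln2)\frac{(2y-1)\kappa}{1+\kappa}.$$
The first term equals $\int_0^1\frac{\kappa\,dx}{x+\kappa(1-x)}$ and is concave in $\kappa$. Thus $\Psi$ is concave in each variable separately, and its minimum on $[1/2,1]\times[1,3/2]$ is attained at a corner. The corner values are
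$$\Psi(\tfrac12,1)>0.03,\qquad\Psi(\tfrac12,\tfrac32)>0.02,\qquad\Psi(1,1)>0.22,\qquad\Psi(1,\tfrac32)>0.09 .$$
Hence $R_{\rm lin}\ge R_0$ in all cases. ∎
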